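# THE RANK THRESHOLD OF BOUNDED-DEGREE LINEARIZATION FOR GENERIC FIBER SAMPLED CPD WITH A FULL COLUMN RANK FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Canonical Polyadic Decomposition (CPD) of a tensor with missing fibers can be computed by linear algebra when the sampling pattern supplies enough $2\times2$ minors. We determine, for every pattern and every tensor order, which ranks come within reach when all polynomial identities of bounded degree are linearized. We assume exact data, a full column rank factor in the fiber mode and generic factors in the other modes. The answer is a percolation property. A pattern is called resilient at $\rho$ if, after any $\rho$ fibers are deleted, a random selection of density $O(1/\rho)$ is still likely to contain a bounded group of fibers that can be exchanged for another remaining group with the same indices. For large $\rho$, resilience gives a polynomial time algorithm up to rank $(1-\varepsilon)\rho$. Without resilience, linearization in bounded degree fails from rank $(1+\varepsilon)\rho$ on. The constants in this equivalence are large. For a prescribed degree $\ell$ we locate the threshold within a factor polynomial in $\ell$. The results are applied to dense, random and multi-grid patterns.

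**Key words.** tensors, polyadic decomposition, fiber sampling, linearization, Hilbert series, percolation.

**AMS subject classifications.** 15A69, 15A83, 13D40, 60C05

## 1. Introduction

In spectroscopy, array processing and large-scale computation, a tensor is often observed along only some of its fibers. Sørensen and De Lathauwer [19] showed that its CPD can nevertheless be reduced to an EigenValue Decomposition (EVD). Their method linearizes the $2\times2$ minors of the fully observed $2\times2\times K$ subtensors, and it needs at least $\binom R2$ such subtensors at rank $R$. Other guarantees concern regular or specially designed patterns [15, 12].

Uniqueness holds much more widely. Suppose that $F$ fibers of an $I\times J\times K$ tensor form a connected pattern and that the third factor has full column rank. The trisecant lemma [9, Theorem 4.6.14] then gives generic uniqueness for $R\le F-I-J+1$, even if no minor is observed. This leaves open how much of that range can be computed, and which feature of the pattern decides it.

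Even for complete tensors, the available analyses concern mainly degree two. Johnston, Lovitz and Vijayaraghavan [14] found a gap in the analysis of the algorithm of [5] and proved generic success for $R\le\frac14(I-1)(J-1)$. Dastidar, Weicht and Wein [4] raised this to $\frac12(I-1)(J-2)$. Higher degrees are used in [8, 21]. Derksen, Johnston and Lovitz [6] analysed them for generic subspaces that contain no rank-1 element. The extension to subspaces that do contain rank-1 elements, as needed for CPD, is posed as an open problem in [4].

Our first contribution is an asymptotically sharp criterion for all patterns and all orders (Theorem 3.8 and Corollary 3.9). It assumes exact data, full column rank in the fiber mode and generic remaining factors. Let $p_\kappa(E)$ be the density at which a random selection from the pattern $E$ begins to contain at most $\kappa$ fibers that can be exchanged for other fibers with the same indices. Up to a factor $1\pm\varepsilon$ in a large rank $R$, linearization succeeds in bounded degree if and only if, for some bounded $\kappa$,

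$$p_\kappa(E\setminus D)\le \kappa/R\quad\text{for every set $D$ of at most $R$ fibers.}$$

The negative half concerns linearization, that is, the Nullstellensatz hierarchy of [6, 14]. It is not a lower bound for all algorithms.

Our second contribution is a version with polynomial constants. In a prescribed degree $\ell$, the threshold rank is $1/p_\ell(E)$ within a factor polynomial in $\ell$ (Theorem 3.11). In degree two, the argument proves the generic rank count stated in [19] up to an absolute constant, for every pattern.

Several of our tools have precedents. Lemma 3.4 is a counterpart of [6, Theorem 1.9] for spans of generic rank-1 elements. Spread distributions come from work on sunflowers and thresholds [1, 10], and two-level hashing goes back to [11]. The proof of Proposition 3.7 is an algebraic analogue of the container method [2, 18, 3].

Section 2 collects the prerequisites. Section 3 proves the necessary and the sufficient condition and works out examples. Section 4 gives the algorithm.

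**Notation.** We write $[n]=\{1,\dots,n\}$. Sizes, inclusions and intersections of multisets take multiplicities into account, and $x^M=\prod_{e\in M}x_e$. A property is generic if it holds outside a proper algebraic subset. The tensor order is fixed, and costs are counted in arithmetic operations over $\mathbb C$.

## 2. Algebraic Prerequisites

### 2.1. CPD with missing fibers

Let $N\ge2$ and

$$\mathcal X=\sum_{r=1}^R\mathbf a_r^{(1)}\circ\cdots\circ\mathbf a_r^{(N)}\circ\mathbf c_r\in\mathbb C^{I_1\times\cdots\times I_N\times K}.$$

A *pattern* is a set $E\subseteq[I_1]\times\cdots\times[I_N]$, whose $F$ elements we call fibers. The data are

$$\mathbf Y=\mathbf\Phi\mathbf C^T\in\mathbb C^{F\times K},\qquad \Phi_{er}=\prod_{n=1}^N a^{(n)}_{e_nr}.\tag{2.1}$$

Vectors of the same form as the columns of $\mathbf\Phi$ are *sampled rank-1 vectors*. They include the unit vectors. Distinct monomials are linearly independent, so all square submatrices of $\mathbf\Phi$ are generically nonsingular.

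A *vertex* is a pair (mode, index). We call $E$ *determining* if the vertex incidence vector of every index tuple is an integer combination of those of the fibers in $E$. Every entry of a rank-1 tensor without zeros is then a Laurent monomial in its entries on $E$. For $N=2$ this condition says that the bipartite graph of $E$ is connected.

### 2.2. Trades

A *trade* of $E$ is a pair $(M,M')$ of disjoint nonempty multisets of fibers in which every vertex occurs equally often. Its *sides* are $M$ and $M'$, and its *size* is $|M|=|M'|$. The two diagonals of an observed $2\times2$ block are an example.

The binomials $x^M-x^{M'}$ generate the ideal $\mathfrak I\subset\mathbb C[x_e:e\in E]$ of all identities satisfied by sampled rank-1 vectors. The trades of size at most $\ell$ generate an ideal $\mathfrak I_\ell$ that agrees with $\mathfrak I$ in degrees up to $\ell$ [20, Chapter 4].

Join two multisets by an edge if one is obtained from the other by exchanging a side of a trade of size at most $\ell$ for the other side. One monomial from each component of this *exchange graph* gives a basis of $\mathbb C[x]/\mathfrak I_\ell$; see [7] and [20, Chapter 5].

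### 2.3. Hilbert series

Let $\mathfrak a\subseteq\mathbb C[x]$ be a homogeneous ideal defined over $\mathbb Q$, and let $\mathbf U\in\mathbb C^{F\times g}$. Write $h(\mathfrak a,\mathbf U;d)$ for the dimension of the degree $d$ part of

$$\mathbb C[z_1,\dots,z_g]\big/\big(f(\mathbf U\mathbf z):f\in\mathfrak a\big).$$

This is the dimension of the solution space of the system linearized in degree $d$. For a parameter $0<q<1$, define

$$\eta(\mathfrak a,\mathbf U)=(1-q)^g\sum_{d\ge0}h(\mathfrak a,\mathbf U;d)\,q^d\in[0,1].$$

**Lemma 2.1.** *If $\operatorname{range}(\mathbf U')\subseteq\operatorname{range}(\mathbf U)$, then $\eta(\mathfrak a,\mathbf U)\le\eta(\mathfrak a,\mathbf U')$.*

*Proof.* Invertible column operations and the addition of zero columns do not change $\eta$. It therefore suffices to consider the deletion of one column. This takes the quotient by one variable, so the new Hilbert function is at least $h(d)-h(d-1)$. Multiply by $q^d$ and sum. ∎

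Let $\eta_g(\mathfrak a)$ be the minimum of $\eta(\mathfrak a,\mathbf\Phi)$ over matrices with $g$ sampled rank-1 columns. Each $h(d)$ is the corank of a matrix of polynomials over $\mathbb Q$ in the factor entries. The minimum is therefore attained whenever these entries are algebraically independent over $\mathbb Q$. By Lemma 2.1, $\eta_g$ is nonincreasing in $g$.

We use two standard facts about Hilbert functions.

- If $h(\ell)\le\binom{s+\ell-1}{\ell}$, then $h(d)\le\binom{s+d-1}{d}$ for all $d\ge\ell$. This follows from Macaulay's theorem [17].
- The ratio $h(d)/\binom{g+d-1}{d}$ is nonincreasing. Indeed, divisors of standard monomials are standard, and deleting a random factor from a uniform monomial of degree $d$ gives a uniform monomial of degree $d-1$.

### 2.4. Janson's inequality

Let $Z$ contain each element of a finite set independently with probability $q$. Let $X=\sum_iw_i\mathbf 1(S_i\subseteq Z)$, with nonempty sets $S_i$ and positive weights $w_i$. Then

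$$\Pr(X=0)\le\exp\Big(-\frac{(\mathbb EX)^2}{2\Delta}\Big),\qquad\Delta=\sum_{i,j:\,S_i\cap S_j\ne\emptyset}w_iw_j\,q^{|S_i\cup S_j|}.\tag{2.2}$$

For unit weights this is [13]. The general case follows by repeating sets and by continuity.

## 3. Fiber sampled decompositions in bounded degree

### 3.1. Resilient patterns

Let $T_p$ be the random multiset of fibers whose multiplicities are independent, each being at least $j$ with probability $p^j$. Then $\Pr(S\subseteq T_p)=p^{|S|}$ for every multiset $S$.

**Definition 3.1.** The *threshold* $p_\kappa(E)$ is the value of $p$ at which $T_p$ contains a side of a trade of size at most $\kappa$ with probability $1/2$. It is $\infty$ if there is no such trade. For integers $\rho>\kappa\ge2$, the pattern $E$ is *$(\rho,\kappa)$-resilient* if

$$p_\kappa(E\setminus D)\le\kappa/\rho\quad\text{for every }D\subseteq E\text{ with }|D|\le\rho.$$

Here both sides of a trade must avoid $D$, but only one side has to lie in $T_p$.

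#### 3.1.1. Necessary condition for bounded degree

**Proposition 3.2.** *For $\ell\ge2$ and $0<\varepsilon<1$ there is an integer $\kappa=(\ell/\varepsilon)^{O(\ell/\varepsilon)}$ with the following property. If $\rho\ge2\kappa$ and $E$ is not $(\rho,\kappa)$-resilient, then every matrix $\mathbf U$ with $R\ge(1+\varepsilon)\rho$ columns satisfies*

$$h(\mathfrak I,\mathbf U;\ell)>\binom{\lfloor\varepsilon\rho/2\rfloor+\ell-1}{\ell}.\tag{3.1}$$

*Proof.* Choose a positive integer $\tau=O(\ell\varepsilon^{-1}\log(\ell/\varepsilon))$ with $e^{\varepsilon\tau/2}>8(2\tau)^\ell$. Put $L=\lceil4e^{2\tau}\rceil$, $\kappa=2L\ell$ and $q=\tau/\rho\le1/2$.

Let $D$ violate resilience. Let $\mathcal S$ consist of the multisets that avoid $D$ and contain no side of a trade of $E\setminus D$ of size at most $\kappa$. Since $q\le\kappa/\rho$,

$$\Pr(T_q\in\mathcal S)\ge\tfrac12(1-q)^\rho.$$

Distinct members of $\mathcal S$ are at distance more than $2L$ in the exchange graph of $\mathfrak I_\ell$. Otherwise, cancelling their common part would leave a trade of $E\setminus D$ of size at most $2L\ell$.

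The probability $(1-q)^Fq^{|T|}$ of a multiset $T$ is constant on each component. Its sum over one representative per component is $\eta(\mathfrak I_\ell,\mathbf I_F)$. A component with at most $L$ elements contains at most one member of $\mathcal S$. In the larger components, the balls of radius $L$ around the members of $\mathcal S$ are disjoint and have at least $L$ elements each. Hence

$$\Pr(T_q\in\mathcal S)\le\eta(\mathfrak I_\ell,\mathbf I_F)+1/L.$$

Since $(1-q)^\rho\ge e^{-2\tau}\ge4/L$, Lemma 2.1 gives $\eta(\mathfrak I_\ell,\mathbf U)\ge\frac14(1-q)^\rho$.

Deleting columns does not increase $h$, so we may assume $R\le2\rho$. Write $h(d)=h(\mathfrak I_\ell,\mathbf U;d)$ and $u=(1-q)^{-\varepsilon\rho/2}\ge e^{\varepsilon\tau/2}$. We have shown that $\sum_dh(d)q^d\ge u^2/4$. If (3.1) failed, Macaulay's theorem would give

$$\sum_dh(d)q^d\le\sum_{d<\ell}(Rq)^d+u\le(2\tau)^\ell+u<2u.$$

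This is impossible because $u>8$. ∎

#### 3.1.2. Sufficient condition for bounded degree

**Definition 3.3.** Let $R\ge\ell$. The pattern *separates $R$ terms in degree $\ell$* if, for algebraically independent factor entries, the ideal $(f(\mathbf\Phi\mathbf z):f\in\mathfrak I)$ contains every product of $\ell$ distinct variables among $z_1,\dots,z_R$.

For $N=\ell=2$ this is the generic validity of the compound matrix rank condition in [19, (3.16)]. Section 4 turns separation into an algorithm. We first show that an upper bound on $\eta_g$ is enough to prove it.

**Lemma 3.4.** *Let $q\le1/2$ and $4gq\le\ell\le R\le g$. If $\eta_g(\mathfrak I)<\frac12(1-q)^R$, then $E$ separates $R$ terms in degree $\ell$.*

*Proof.* Suppose not. By symmetry, the ideal for $R$ terms contains no product of $d$ distinct variables, for any $d\le\ell$.

Take $g$ terms with algebraically independent entries, and fix a set $B$ of $R-d$ of them. For each $d$-subset $V$ of the others there is a linear functional $\lambda_V$ on forms of degree $d$ with three properties. It annihilates the ideal, it is supported on monomials in the variables of $B\cup V$, and $\lambda_V(z^V)=1$. It is obtained by setting the remaining variables to zero and using the case of $R$ terms.

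Since $\lambda_V(z^{V'})=0$ for $V'\ne V$, these functionals are independent. Thus $h(d)\ge\binom{g-R+d}{d}$ for $d\le\ell$. The numbers $(1-q)^{g-R+1}\binom{g-R+d}{d}q^d$ form a probability distribution with mean at most $2gq$. By Markov's inequality, $\eta_g(\mathfrak I)\ge\frac12(1-q)^{R-1}$, a contradiction. ∎

We bound $\eta_g$ in two ways. The first treats a single fiber $e$. Let $\mathfrak a\setminus e$ be generated by the elements of $\mathfrak a$ that are free of $x_e$. Let $\mathfrak a/e$ be generated by all $u$ such that $x_eu+v\in\mathfrak a$, with $u$ and $v$ free of $x_e$. Both ideals are homogeneous and defined over $\mathbb Q$, and $\mathfrak a\setminus e\subseteq\mathfrak a/e$.

**Lemma 3.5.** *We have $\eta_{g+1}(\mathfrak a)\le(1-q)\,\eta_g(\mathfrak a\setminus e)+q\,\eta_g(\mathfrak a/e)$.*

*Proof.* Take $g$ columns with algebraically independent factor entries, and append the unit vector of $e$. After a change of the last variable, $x_e$ is replaced by a new variable $y$, while the other $x_f$ involve only $z_1,\dots,z_g$.

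Filter the quotient ring by the degree in $y$. Layer $0$ is a quotient of the ring belonging to $\mathfrak a\setminus e$. Every later layer is a quotient of the ring belonging to $\mathfrak a/e$. Sum the layers with weights $q^j$ and multiply by $(1-q)^{g+1}$. ∎

The second bound treats many fibers at once. A *relation with head $M$* is either a monomial $x^M$ or the binomial $x^M-x^{M'}$ of a trade.

**Lemma 3.6.** *Let $q\le1/2$ and $t\ge2$. Suppose that a random relation in $\mathfrak a$ has head $M$ with $|M|\le m$, and that an independent copy $\widetilde M$ satisfies*

$$\mathbb E\,q^{-|M\cap\widetilde M|}\le1+\frac1{16m^4t}.\tag{3.2}$$

*Then $\eta_g(\mathfrak a)\le e^{-t/16}+4m^4tq$ for every $g\ge8m^6t/q$.*

*Proof.* An empty head gives $1\in\mathfrak a$ and $\eta_g=0$, so assume that all heads are nonempty.

A *hash modulo $s$* gives the vertices independent uniform labels in $\mathbb Z_s$ and sends each fiber to the sum of its labels. The difference of the values at two distinct fibers is uniform. A single value is uniform and independent of all differences, as one sees by shifting all labels of one mode.

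*First hash.* Let $\psi$ be a hash modulo $s=2m^2$. Call a relation *good* if $\psi$ is injective and nonzero on the distinct fibers of $M$ and, in the binomial case, vanishes at a designated fiber of $M'$. Each relation is good with probability at least

$$\frac1s\Big(1-\frac1s\binom{m+1}2\Big)\ge\frac1{4m^2}.$$

Fix $\psi$ such that the good relations have at least this total probability, and condition on being good. By (3.2), we now have $\mathbb E\,q^{-|M\cap\widetilde M|}\le1+1/t$.

*Second hash.* Put $w=\lceil mt/q\rceil$. For nonzero $c\in\mathbb Z_s$ and $j\in[m]$, take independent hashes $\phi_{cj}$ modulo $w$. Define a matrix $\mathbf U$ by the substitution

$$x_e\mapsto\sum_{j=1}^m y_{c,\,j,\,\phi_{cj}(e)}\quad\text{if }\psi(e)=c\ne0,\qquad x_e\mapsto0\quad\text{if }\psi(e)=0.$$

The column of $y_{c,j,u}$ is the indicator of $\{\psi=c,\ \phi_{cj}=u\}$. By Fourier inversion it is a combination of the $sw$ sampled rank-1 vectors

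$$e\mapsto\exp\big(2\pi\mathrm i\,(\alpha\psi(e)/s+\beta\phi_{cj}(e)/w)\big),\qquad\alpha\in\mathbb Z_s,\ \beta\in\mathbb Z_w.$$

At most $s^2mw\le8m^6t/q$ such vectors occur in total. Lemma 2.1 gives $\eta_g(\mathfrak a)\le\eta(\mathfrak a,\mathbf U)$.

*Leading monomials.* There are at most $smw\le4m^4t/q$ variables. Adding their squares to the substituted ideal lowers $\eta$ by at most $4m^4tq$, since each square accounts for at most $q^2$.

In a good binomial, $x^{M'}$ is sent to zero. Use a lexicographic order in which variables with smaller $j$ come first. Modulo the squares, the image of $x^M$ has the squarefree leading monomial with support

$$\chi(M)=\big\{(\psi(e),\,j,\,\phi_{\psi(e),j}(e)):\ e\text{ occurs at least }j\text{ times in }M\big\}.$$

Under the weights that define $\eta$, the support of a monomial is a random set $Z$ containing each variable independently with probability $q$. Consequently

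$$\eta(\mathfrak a,\mathbf U)\le4m^4tq+\Pr\big(Z\text{ contains no }\chi(M)\big).$$

*Probability estimate.* Put $X=\mathbb E_M[q^{-|M|}\mathbf 1(\chi(M)\subseteq Z)]$, which has mean $1$. With $k=|\chi(M)\cap\chi(\widetilde M)|$, the quantity in (2.2) is

$$\Delta=\mathbb E[q^{-k}\mathbf 1(k\ge1)]\le2\,\mathbb E[q^{-k}-1].$$

For each pair $(c,j)$, a good head contributes at most one element to $\chi$. Contributions from different fibers coincide with probability $1/w$, independently for different pairs. Averaging over the $\phi_{cj}$ therefore gives

$$\mathbb E\,q^{-k}\le(1+1/t)\Big(1+\frac1{wq}\Big)^m\le e^{2/t}\le1+4/t.$$

Some choice of the hashes has $\Delta\le8/t$, and (2.2) completes the proof. ∎

Lemma 3.6 does not apply when a few fibers carry most of the heads. We handle those fibers one at a time with Lemma 3.5. The minimum defining $\eta_g$ allows the hashes to be chosen afresh after each step.

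**Proposition 3.7.** *For $\kappa\ge2$ and $0<\varepsilon<1$ there are integers $\ell\le\kappa^{O(\kappa)}\varepsilon^{-1}\log(2/\varepsilon)$ and $\rho_0$ such that every $(\rho,\kappa)$-resilient pattern with $\rho\ge\rho_0$ separates $R=\lfloor(1-\varepsilon)\rho\rfloor$ terms in degree $\ell$.*

*Proof.* Put

$$\delta=\varepsilon/4,\qquad B=2^{12}\kappa^5,\qquad A_*=2(2\kappa B)^\kappa,\qquad c_*=5\kappa^2A_*.$$

Let $\tau$ be the least integer with $\tau\ge2^{12}\kappa^8A_*$ and $\frac12\delta^{c_*}>e^{-\delta\tau}$. Take $\rho$ large in terms of these constants, and set

$$p=\frac\kappa\rho,\qquad q=\frac\tau\rho,\qquad g=(512\kappa^6+2)\rho,\qquad\ell=4gq,\qquad b=\Big\lfloor\frac1{2A_*p}\Big\rfloor.$$

Note that $\ell$ does not depend on $\rho$. By Lemma 3.4, it suffices to derive a contradiction from $\eta_g(\mathfrak I)\ge\frac12(1-q)^R$.

**Queries.** We maintain an ideal $\mathfrak a$, an integer $g'$ and the value $\eta=\eta_{g'}(\mathfrak a)$, starting from $\mathfrak I$ and $g$. To *query* a fiber $e$, do one of the following.

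- If $\eta_{g'-1}(\mathfrak a/e)\ge\delta\eta$, replace $\mathfrak a$ by $\mathfrak a/e$. We say that $e$ is *contracted*.
- Otherwise replace $\mathfrak a$ by $\mathfrak a\setminus e$. We say that $e$ is *deleted*.

In both cases, lower $g'$ by one. A relation that does not involve $e$ remains in the ideal.

By Lemma 3.5, a deletion multiplies $\eta$ by at least $(1-\delta q)/(1-q)\ge(1-q)^{-(1-\delta)}$. After $c\le c_*$ contractions and $d$ deletions we therefore have

$$\eta>e^{-\delta\tau}(1-q)^{R-(1-\delta)d}\ge e^{-3\tau}.\tag{3.3}$$

We will make at most $2\rho$ queries, of which at most $c_*$ are contractions.

**Heavy fibers.** Call a random relation *$A$-spread* if its head satisfies $|M|\le\kappa$ and $\Pr(S\subseteq M)\le Ap^{|S|}$ for every nonempty multiset $S$. Call $e$ *heavy* for it if $\Pr(e\in M)\ge1/(B\rho)$. We claim that, within the above limits on queries, every $A_*$-spread relation in the current ideal has at least $b$ heavy fibers.

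Otherwise its head avoids all heavy fibers with probability at least $1-bA_*p\ge1/2$. Condition on this event. Summing over the possible values $S\subseteq M$ of $M\cap\widetilde M$ gives

$$\mathbb E\,q^{-|M\cap\widetilde M|}-1\le\frac{2\kappa}{B\tau}+2A_*\sum_{j\ge2}\binom\kappa j\Big(\frac\kappa\tau\Big)^j\le\frac{2\kappa}{B\tau}+\frac{2A_*\kappa^4}{\tau^2}\le\frac1{2^{10}\kappa^4\tau}.$$

Since $g'\ge512\kappa^6\rho$, Lemma 3.6 applies with $m=\kappa$ and $t=64\tau$. It yields $\eta\le e^{-4\tau}+256\kappa^4\tau^2/\rho$. This contradicts (3.3) for large $\rho$ and proves the claim.

**Rounds.** As long as at most $\rho$ fibers have been queried, we start a new round. Let $D$ be the set of queried fibers. Draw $T_p$ on $E\setminus D$ and condition on its containing a side of a trade of $E\setminus D$ of size at most $\kappa$. Choose such a trade by a fixed rule, with that side as its head. By resilience, this is a $2$-spread relation in the current ideal. Query one of its heavy fibers. If the fiber is deleted, the round ends.

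After each contraction we form a new random relation, which is a monomial, as described below. We then query its heavy fibers one by one. If $b$ of them are deleted in succession, the round ends. Otherwise another contraction occurs and we repeat.

To form the new relation, suppose that the old one is $A$-spread and that its heavy fiber $e$ has just been contracted. Let $D'$ be the set of fibers deleted since the old relation was formed. Then $|D'|<b$, and $D'$ is empty if the old relation is a binomial. For every nonempty $S$,

$$\Pr(S\subseteq M-e\mid e\in M)\le B\rho\cdot Ap^{|S|+1}=\kappa BA\,p^{|S|}.$$

If $2\kappa BA\le A_*$, then $M-e$ avoids $D'\cup\{e\}$ with conditional probability at least $1/2$. On this event the old relation has survived the deletions and is linear in $x_e$. Hence $x^{M-e}$ lies in the new ideal. Conditioning on the event gives a $2\kappa BA$-spread monomial that involves no queried fiber.

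Each contraction shortens the heads by one. After $\kappa$ contractions they would be empty, contrary to the claim. So a round has at most $\kappa$ contractions, and all spread constants are at most $A_*$.

A round makes at most $1+\kappa b\le\rho$ queries, so there are at most $2\rho$ queries in total. Every completed round with a contraction has at least $b$ deletions. The number of contractions therefore never exceeds $\kappa(\rho/b+1)\le c_*$. Both limits are respected.

**End of the process.** Eventually $c+d>\rho$, and then $d\ge(1-\delta)\rho$. Since $R\le(1-4\delta)\rho$, inequality (3.3) gives

$$\eta>e^{-\delta\tau}(1-q)^{-2\delta\rho}\ge e^{\delta\tau}>1.$$

This is the required contradiction. ∎

#### 3.1.3. Threshold for the recovery of the overall CPD

Algorithm 1 in Section 4, run at *level* $\ell$, linearizes $\mathfrak I_\ell$ in successive degrees and finishes with one EVD.

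**Theorem 3.8.** *Consider (2.1) with $R\ge2$ and $\mathbf C$ of full column rank. Let $0<\varepsilon<1$.*

*(i) For every $\kappa\ge2$ there are a level $\ell\le\kappa^{O(\kappa)}\varepsilon^{-1}\log(2/\varepsilon)$ and a number $\rho_0(\kappa,\varepsilon,N)$ with the following property. Let $E$ be $(\rho,\kappa)$-resilient, with $\rho\ge\rho_0$ and $R\le(1-\varepsilon)\rho$. For generic $\mathbf A^{(1)},\dots,\mathbf A^{(N)}$, Algorithm 1 recovers $\mathbf\Phi$ and $\mathbf C$ up to permutation and scaling. It uses $(F\ell)^{O(\ell)}+O(F^2K)$ operations and one $R\times R$ EVD. If $E$ is determining, then $\mathcal X$ has rank $R$, and its CPD is unique and is recovered.*

*(ii) For every $\ell\ge2$ there is a $\kappa=(\ell/\varepsilon)^{O(\ell/\varepsilon)}$ with the following property. Let $E$ fail to be $(\rho,\kappa)$-resilient, with $\rho\ge2\kappa$ and $R\ge(1+\varepsilon)\rho$. For every choice of factors, linearizing all identities in degree $\ell$ leaves a solution space of dimension greater than $\binom{\lfloor\varepsilon\rho/2\rfloor+\ell-1}{\ell}$.*

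*Proof.* For (i), apply Proposition 3.7 with $\varepsilon/2$. For large $\rho$, the number $R_1=\lfloor(1-\varepsilon/2)\rho\rfloor$ satisfies (4.1), so Proposition 4.2 applies. Part (ii) is Proposition 3.2. ∎

**Corollary 3.9.** *Let $(E_i,R_i)$ be a sequence with $R_i\to\infty$ and $R_i\ge|E_i|^\alpha$ for some fixed $\alpha>0$. The following are equivalent.*

*(a) For every $0<\varepsilon<1$ there is a level at which Algorithm 1 recovers $\mathbf\Phi$ for all large $i$, given $\lfloor(1-\varepsilon)R_i\rfloor$ generic terms and $\mathbf C$ of full column rank, with a cost after Step 1 that is polynomial in $|E_i|$.*

*(b) For every $0<\varepsilon<1$ there is a $\kappa$ such that $E_i$ is $(\lfloor(1-\varepsilon)R_i\rfloor,\kappa)$-resilient for all large $i$.*

*Proof.* Part (i) of the theorem shows that (b) implies (a). Suppose that (b) fails for some $\varepsilon$, and take $\lfloor(1-\varepsilon/2)R_i\rfloor$ terms. For every $\ell$, part (ii) gives $h(\ell)=\Omega(|E_i|^{\alpha\ell})$, and also $h(\ell)>R_i$, for infinitely many $i$. At any level, the algorithm must then construct a space of at least this dimension before it stops. ∎

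### 3.2. Prescribed degree

If a factor polynomial in the degree may be lost, then neither deletions nor an increase of the degree are needed.

**Lemma 3.10.** *Suppose that a random trade $(M,M')$ of size exactly $m$ satisfies $\Pr(S\subseteq M)\le Ap^{|S|}$ for all $S$, where $A\ge1$. If $m\le R<1/(8Am^{N+2}p)$, then $E$ separates $R$ terms in degree $m$.*

*Proof.* Put $A'=Am^N$ and $g=\lfloor1/(mp)\rfloor\ge1/(2mp)$. Take $R-m$ base terms and $m$ groups of $g$ further terms, with algebraically independent entries. Let $\mathbf H$ have one row for each trade of size $m$. The row holds the coefficients, in the substituted binomial, of the $g^m$ monomials that take one variable from each group.

Suppose that separation fails. The functionals $\lambda_V$ of Lemma 3.4 express the column of $z^V$ through coefficient columns of other monomials in $V$ and the base variables. Such a monomial omits $k\ge1$ of the groups. For given $k$ there are at most $\binom mkg^{m-k}R^k$ possibilities over all $V$. Since $mR/g<1/(4A')$,

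$$\operatorname{rank}\mathbf H\le(g+R)^m-g^m<g^m/(3A').\tag{3.4}$$

For a lower bound, order the indices of each mode at random and order the fibers lexicographically. A given fiber of $M$ is the largest in $M\cup M'$ with probability at least $m^{-N}$. Fix orders for which the largest fiber lies in $M$ with probability at least $m^{-N}$, and condition on this event. The spread constant becomes $A'$. List $M$ in decreasing order as $e_1,\dots,e_m$.

Let $w(e)$ be a sum of vertex weights that induces this order. Multiply entry $e$ of each column of $\mathbf\Phi$ in group $s$ by $\xi^{\mu_sw(e)}$, where $\mu_1\gg\cdots\gg\mu_m>0$. The columns remain sampled rank-1 vectors. After rescaling rows of $\mathbf H$ and letting $\xi\to\infty$, the row of $(M,M')$ tends to

$$\mathbf v_M=\Big(\prod_{s=1}^m\varphi_{s,r_s}(e_s)\Big)_{\mathbf r\in[g]^m},$$

where $\varphi_{s,r}$ is column $r$ of group $s$. Neither this limit nor a specialization can raise the rank.

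Choose all factor entries independently and uniformly on the unit circle, and put $\mathbf\Gamma=\mathbb E_M\,\mathbf v_M\mathbf v_M^H$. Its trace is $g^m$. By orthogonality of characters, $\mathbb E|\Gamma_{\mathbf r\mathbf r'}|^2$ is the probability that two independent lists agree at every position $s$ with $r_s\ne r'_s$. Hence

$$\mathbb E\|\mathbf\Gamma\|_F^2\le g^mA'(1+gp)^m<3A'g^m.$$

For some choice, $\operatorname{rank}\mathbf\Gamma\ge(\operatorname{tr}\mathbf\Gamma)^2/\|\mathbf\Gamma\|_F^2>g^m/(3A')$. This contradicts (3.4). ∎

**Theorem 3.11.** *Let $\ell\ge2$ and $p=p_\ell(E)<\infty$. If $\ell\le R<1/(16\ell^{N+3}p)$, then $E$ separates $R$ terms in degree $\ell$. If $R\ge4\ell/p$, then $h(\mathfrak I,\mathbf\Phi;\ell)\ge\frac14\binom{R+\ell-1}\ell$ for every choice of factors.*

*Proof.* Whenever $T_p$ contains a side of size at most $\ell$, choose one by a fixed rule. Some size $m$ occurs with probability at least $1/(2\ell)$. Condition on it and apply Lemma 3.10 with $A=2\ell$. Separation in degree $m$ implies separation in degree $\ell$.

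For the second statement take $q=p$. Multisets without such a side are isolated in the exchange graph, so Lemma 2.1 gives $\eta(\mathfrak I_\ell,\mathbf\Phi)\ge1/2$. This number is the mean of the nonincreasing ratio $h(d)/\binom{R+d-1}d$, where $d$ is a sum of $R$ independent geometric variables. That sum dominates a binomial variable with mean $Rp\ge4\ell$. By Chebyshev's inequality, $\Pr(d<\ell)\le1/4$. The ratio at $\ell$ is therefore at least $1/4$. ∎

### 3.3. Illustrations

We keep the assumptions of Theorem 3.8 and consider growing patterns. A rank is *within reach* if part (i) applies with fixed constants. It is *out of reach* if part (ii) eventually applies for every fixed $\ell$.

View $E$ as a bipartite graph between the first mode and the remaining modes. Let $\omega$ be its number of 4-cycles, let $t_e$ be the number through $e$, and put $\sigma=\sum_et_e^2$. Fix one diagonal of each 4-cycle. The number of these diagonals in $T_p$ has mean $\omega p^2$ and variance at most $\omega p^2+\sigma p^3$. Therefore

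$$\sigma=O(\omega^{3/2})\quad\Longrightarrow\quad p_2=O(\omega^{-1/2}).\tag{3.5}$$

Deleting $\rho$ fibers destroys at most $\sqrt{\rho\sigma}$ cycles. So if $\sigma=o(\omega^{3/2})$, every constant multiple of $\sqrt\omega$ is within reach.

**Dense patterns.** Let all $I_n\to\infty$, put $\Pi=I_1\cdots I_N$, and let $E$ be any pattern with $F=\Omega(\Pi)$. By the Cauchy–Schwarz inequality, any $\varepsilon F$ of its fibers span $\Omega(F^2)$ 4-cycles. Also $\sigma\le F^3$. By (3.5), rank $(1-\varepsilon)F$ is within reach for every fixed $\varepsilon>0$. No method can exceed rank $F$.

**Randomly missing fibers.** Let all $I_n\to\infty$ and observe each fiber independently with probability $\theta\to0$, where $x=\theta^2\Pi\to\infty$. Then $\mathbb E\omega\sim x^2/4$. Counting pairs of cycles with four, one or two common edges gives

$$\mathbb E\sigma=O\big(x^2+\theta x^3+x^3/\min(I_1,\Pi/I_1)\big)=o(x^3).$$

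This also bounds the variance of $\omega$. Conversely, a trade whose smaller side has $a$ distinct fibers uses at most $a$ indices in each mode. The expected number of trades of size at most $\kappa$ with a side in $T_p$ is thus $O(\sum_{1\le a\le\kappa}(xp)^a)$. Note that $x\sim F^2/\Pi$. With high probability, ranks $O(F^2/\Pi)$ are within reach and ranks of larger order are out of reach.

**Multi-grid sampling.** Let $N=2$. Take $G\to\infty$ grids of size $s\times s$, $s\ge2$, on disjoint rows and columns, and connect them by $G-1$ further fibers. Then $\omega\asymp Gs^4$ and $\sigma\le Gs^6$. Every side of a trade contains two fibers of one grid, so $p_\kappa=\Omega(G^{-1/2}s^{-2})$. Ranks $O(\sqrt G\,s^2)$ are within reach and larger orders are out of reach, although uniqueness holds up to rank $G(s-1)^2$. Dividing a fixed number of fibers among $G$ such grids therefore costs a factor of order $\sqrt G$.

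**A pattern without minors.** Observe $(0,i)$, $(i,0)$ and $(i,i)$ for $i\in[P]$. There is no 4-cycle. For $i\ne j$, the sets $\{(0,i),(i,0),(j,j)\}$ and $\{(0,j),(j,0),(i,i)\}$ form a trade. Every side of every trade contains some pair $(0,i),(i,0)$. Hence $p_\kappa\asymp P^{-1/2}$ for $\kappa\ge3$, also after $o(P)$ deletions, and the threshold rank is of order $\sqrt P$. In particular, the minor condition in [19, Theorem 3.5] is not necessary for uniqueness.

**The quadratic method.** Let $N=2$. The method of [19] needs $\binom R2\le\omega$. We show that its rank condition holds generically whenever $2\le R<\sqrt\omega/4096$, for every pattern.

At most $\sqrt\omega/4$ edges have $t_e>16\sqrt\omega$; call their set $H$. For distinct vertices $u,v$ of the same mode, let $c_{uv}$ and $\lambda_{uv}$ count their common neighbours in $E$ and in $H$. Over unordered pairs, $\sum\lambda_{uv}^2\le|H|^2$ and $\sum c_{uv}(c_{uv}-1)=4\omega$. A cycle with both diagonals meeting $H$ contains a two-edge path in $H$. The number of such cycles is at most

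$$\sum\lambda_{uv}(c_{uv}-1)\le2|H|\sqrt\omega\le\omega/2.$$

Choose one of the other cycles uniformly, and let $M$ be a diagonal avoiding $H$. Lemma 3.10 applies with $A=1$ and $p=32/\sqrt\omega$.

## 4. An algorithm for fiber sampled decompositions

In this section $R\ge2$, $\mathbf C$ has full column rank, and

$$E\text{ separates }R_1\text{ terms in degree }\ell\ge2,\qquad R_1\ge\max(R,2\ell^{2N})+\ell.\tag{4.1}$$

For $R_1$ terms, the solutions of the equations $f(\mathbf\Phi\mathbf z)=0$, $f\in\mathfrak I_\ell$, then form a set of dimension less than $\ell$. This set contains $\ker\mathbf\Phi$, so $R\le F$.

### 4.1. Step 1: From the data to a polynomial system

Let the columns of $\mathbf U$ be a basis of $\operatorname{range}(\mathbf Y)$. Generically $\mathbf U=\mathbf\Phi\mathbf T$ with $\mathbf T$ nonsingular. Put $\mathbf z=\mathbf T\mathbf y$. The ideal

$$\mathfrak J=(f(\mathbf U\mathbf y):f\in\mathfrak I_\ell)=(f(\mathbf\Phi\mathbf z):f\in\mathfrak I_\ell)$$

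is known from the data. It vanishes at the $R$ coordinate points of $\mathbf z$.

**Lemma 4.1.** *Under (4.1), and for algebraically independent factor entries, these are the only projective zeros of $\mathfrak J$, and they are simple.*

*Proof.* *Simplicity.* Let $k$ be the dimension of the span of the vectors $M-M'$ over all trades of size at most $\ell$. In logarithmic coordinates near the first column $\boldsymbol\varphi_1$ of $\mathbf\Phi$, the zero set of $\mathfrak I_\ell$ is linear of codimension $k$. The dimension bound for $R_1$ terms gives $R_1-k<\ell$, so $k>R$.

The gradients of the binomials at $\boldsymbol\varphi_1$ span a space of dimension $k$. Sampled rank-1 vectors span $\mathbb C^F$, so these gradients have rank $R-1$ on $R-1$ further generic columns. The first zero is therefore simple, and by symmetry so are the others.

*No other zeros.* First observe that every set $D$ of at most $2\ell^{2N}$ fibers is avoided by a side of some trade of size at most $\ell$. Otherwise the solution set for $R_1$ terms would contain the space $\{(\mathbf\Phi\mathbf z)_e=0,\ e\in D\}$, whose dimension is at least $\ell$.

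Let $\mathbf z$ be a zero with $s\ge2$ nonzero coordinates. Separation gives $s<\ell$. Discard the other terms and put $\mathbf x=\mathbf\Phi\mathbf z$. Fewer than $s$ entries of $\mathbf x$ vanish, since the square submatrices of $\mathbf\Phi$ are nonsingular.

Choose $s+1$ trades of size at most $\ell$ in succession. Require each to have a side that avoids the zeros of $\mathbf x$ and all fibers formed from vertices of earlier trades. There are at most $\ell^{2N}$ fibers of the latter kind, so this is possible. Each trade then has a new vertex $v$ and satisfies $x^M=x^{M'}\ne0$.

Regard this equation as a polynomial equation in the $s$ factor entries at $v$. Each side is a nonzero constant times a product of linear forms, one for each of its fibers through $v$. Distinct fibers give nonproportional forms because $s\ge2$. Since $M$ and $M'$ are disjoint, the equation is nontrivial.

Adjoin the factor entries to $\mathbb Q(\mathbf z)$ trade by trade, taking $v$ last each time. Their transcendence degree over $\mathbb Q(\mathbf z)$ falls short of their number by at least $s+1$. This is impossible, because they are independent over $\mathbb Q$ and $\mathbb Q(\mathbf z)$ has transcendence degree at most $s$. ∎

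### 4.2. Step 2: From the polynomial system to simultaneous diagonalization

Let $\mathcal A_d$ be the degree $d$ part of $\mathbb C[\mathbf y]/\mathfrak J$. For $d\le\ell$ we compute it by enumerating trades. For $d>\ell$ it is the quotient of $\mathcal A_{d-1}\otimes\mathcal A_1$ by the vectors

$$uy_i\otimes y_j-uy_j\otimes y_i,\qquad u\in\mathcal A_{d-2}.\tag{4.2}$$

The cost of this step is polynomial in the dimensions of the quotient spaces. By separation, $\mathcal A_d$ is spanned by monomials in fewer than $\ell$ of the variables $z_r$. Hence

$$\dim\mathcal A_d\le(R(d+1))^\ell.\tag{4.3}$$

We have $\dim\mathcal A_d=R$ at $d=R(\ell-1)+1$ by a standard argument (cf. [16]). By Lemma 4.1, $R-1$ general forms of degree $\ell$ in $\mathfrak J$ cut out a finite complete intersection $Z$ that is reduced at the $R$ points. In each degree $d\ge(R-1)(\ell-1)$, its coordinate ring equals $H^0(\mathcal O_Z(d))$. One more general form of degree $\ell$ in $\mathfrak J$ vanishes on $Z$ only at those points. Multiplication by it therefore has a cokernel of dimension $R$.

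Stop at the first $d\ge2$ with $\dim\mathcal A_d=R$. Then $\mathfrak J$ contains all monomials in $\mathbf z$ of degree $d$ except the pure powers. The pure powers form bases of $\mathcal A_d$ and $\mathcal A_{d+1}$. In the computed bases, multiplication by $y_i$ has the matrix

$$\mathbf N_i=\mathbf P\operatorname{diag}\big((\mathbf T^{-1})_{i1},\dots,(\mathbf T^{-1})_{iR}\big)\,\mathbf Q,\tag{4.4}$$

where $\mathbf P$ and $\mathbf Q$ are nonsingular and independent of $i$.

### 4.3. Step 3: From simultaneous diagonalization to the factors

The generalized EVD of two generic combinations of the $\mathbf N_i$ diagonalizes (4.4). This gives $\mathbf T^{-1}$ up to column permutation and scaling. Then $\mathbf\Phi=\mathbf U\mathbf T^{-1}$ and $\mathbf C^T=\mathbf\Phi^\dagger\mathbf Y$.

Any decomposition of $\mathbf Y$ with at most $R$ terms has sampled rank-1 columns that span $\operatorname{range}(\mathbf Y)$. These columns give zeros of $\mathfrak J$, so they agree with those of $\mathbf\Phi$ up to permutation and scaling.

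If $E$ is determining, each column has a unique rank-1 completion. Its factor vectors are read off from $I_1+\cdots+I_N$ entries. Those entries are found in polynomial time by integer linear algebra and repeated squaring.

### 4.4. Summary and discussion

**Algorithm 1** Linearization at level $\ell$ for CPD with missing fibers.

*Input:* $E$, $\mathbf Y$ and $\ell$.

1. Compute a basis $\mathbf U$ of $\operatorname{range}(\mathbf Y)$, and let $R$ be its number of columns.
2. Compute $\mathcal A_2,\mathcal A_3,\dots$ until $\dim\mathcal A_d=R$, using (4.2) for $d>\ell$. Compute $\mathcal A_{d+1}$ and the matrices $\mathbf N_i$.
3. Diagonalize (4.4) and obtain $\mathbf\Phi$ and $\mathbf C$. If $E$ is determining, complete the columns of $\mathbf\Phi$.

*Output:* $\mathbf\Phi$, $\mathbf C$ and, if $E$ is determining, $\mathbf A^{(1)},\dots,\mathbf A^{(N)}$.

**Proposition 4.2.** *Under (4.1), with $R\ge2$, $\mathbf C$ of full column rank and generic remaining factors, Algorithm 1 has the recovery and cost guarantees of Theorem 3.8(i).*

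*Proof.* Steps 2 and 3 require only that $\mathbf\Phi$ have full column rank and no zero entry, and that $\dim\mathcal A_d$ take its generic value for $d\le R\ell+1$. These are finitely many generic conditions. The cost follows from (4.3) and $R\le F$. ∎

The algorithm does not have to verify resilience. When it stops with $R$ independent sampled rank-1 vectors, the equality $\dim\mathcal A_d=R$ certifies that the range of $\mathbf Y$ contains no others up to scale.

## 5. Conclusion

For exact data, generic factors and full column rank in the fiber mode, the reach of bounded-degree linearization is governed by one property of the sampling pattern: short trades must still appear at density $O(1/R)$ after any $R$ fibers are removed. The criterion holds for every order and is sharp up to a factor $1\pm\varepsilon$ for large ranks. It shows that dense patterns can be used almost up to the uniqueness bound, while sparse random patterns and patterns with many separate grids leave an unbounded gap. Whether the two degrees in Theorem 3.8 can be related polynomially remains open, as do the effect of noise and the case $K<R$.
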